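\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bF}{\boldsymbol{\mathcal{F}}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bmo}{\boldsymbol{m}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\bOm}{\boldsymbol{\Omega}}
\allowdisplaybreaks

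\begin{document}
\title{A Short Convergence Proof for Bias-corrected Momentum in
Stochastic Min-Max Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cai, Alghunaim, and Sayed showed that momentum corrected by Hessian-vector
products finds an $\varepsilon$-stationary point of a nonconvex
strongly-concave or nonconvex Polyak--{\L}ojasiewicz (PL) minimax problem
with $\cO(\varepsilon^{-3})$ samples. Their analysis uses thirteen lemmas
and three separate concluding arguments. We derive all three of their
convergence results from two short lemmas, both proved from the
assumptions. The main step is to treat the gap of the inner maximization as
a function of both variables and to bound its full gradient. The inner
maximizer then never has to be tracked, and neither a Danskin-type theorem
nor quadratic growth has to be quoted. For the clipped method, the proof
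also enlarges the admissible ratio of the two step sizes from order
$\kappa^{-4}$ to order $\kappa^{-2}$, where $\kappa$ is the condition
number.
\end{abstract}

\begin{IEEEkeywords}
Stochastic minimax optimization, bias-corrected momentum,
Polyak--{\L}ojasiewicz condition, potential function
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{model} that must perform well against an adversary is
often trained by solving
\begin{equation}\label{problem}
\min_{x\in\R^{M_1}}\max_{y\in\R^{M_2}} J(x,y),\qquad
J(x,y)=\E_{\bxi}\,Q(x,y;\bxi).
\end{equation}
Here, the risk $J$ can be accessed only through the loss $Q$ at random
samples $\bxi$. When $J$ is nonconvex in $x$, the usual goal is a point at
which the worst-case risk
\begin{equation}
P(x)=\max_y J(x,y)
\end{equation}
has a small gradient. The work \cite{cai} introduced the Hessian corrected
momentum method for this task, in a clipped version (\textbf{HCMM-1}) and a
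normalized version (\textbf{HCMM-2}). Its main theorem gives
\textbf{HCMM-1} the rate $\cO(T^{-1/3})$ over $T$ iterations when $J$ is
strongly concave in $y$. Two further results give the same rate for both
versions under the PL condition. Our purpose is to prove these results more
simply. We first recall the arguments that are closest to ours.

\subsection{Related works}
For minimization problems, the analysis of STORM \cite{storm} uses a
potential that adds a weighted squared momentum error to the risk. The work
\cite{tran} introduced the Hessian correction studied here, in clipped and
normalized forms, and split the momentum error into a contraction, a Taylor
remainder, and noise. Its treatment of normalization builds on
\cite{mehta}. We use all of these ideas.

For minimax problems, two-time-scale gradient descent-ascent was analyzed
in \cite{lin} by following the distance from $y$ to the maximizer $y^o(x)$,
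which moves with $x$. The proof of the main theorem of \cite{cai} takes
this route. Under the PL condition, smoothness of $P$ was obtained in
\cite{nouiehed} from the stability of the set of maximizers, which in turn
rests on the quadratic growth of PL functions \cite{karimi}. Potentials of
the form $P+\lambda(P-J)$ come from \cite{yang20,yang22}, where step-size
ratios of order $\kappa^{-2}$ also appear. The gap $P-J$ was used together
with variance reduction in \cite{chen}, and the PL analysis of
\textbf{HCMM-1} in \cite{cai} takes $\lambda=4\kappa^2$. STORM momentum for
the PL setting is studied in \cite{huang}.

More recently, the work \cite{ma} recast strongly-concave problems as the
joint minimization of $J+c\|\nabla_yJ\|^2$, which majorizes $P$ for large
$c$. A majorant of this form starts our proof. The work \cite{ha} showed
that plain descent-ascent can fail on PL problems if its time scales are
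separated by a factor $o(\kappa^2)$.

The analysis in \cite{cai} combines separate recursions for $P$, for the
inner suboptimality, and for each block of the momentum. It then selects
the hyperparameters in ten or more steps, and it is largely redone for each
of the three results. We know of no shorter proof of its main theorem, and
so we ask:

\textbf{Q1:} \emph{Do one deterministic estimate and one error recursion
suffice for both methods and both classes of risk functions?}

\subsection{Contributions}
\begin{table}[t]
\centering
\caption{Comparison of the two analyses. SC stands for strongly concave.}
\label{tab}
\begin{tabular}{lcc}
\toprule
 & \cite{cai} & \textbf{This work}\\
\midrule
Lemmas for the main theorem & 7 & 2\\
Lemmas for all three results & 13 & 2\\
Of these, quoted without proof & 2 & 0\\
Bound on $\mu_x/\mu_y$, HCMM-1, SC & $1/(480\kappa^4)$ & $1/(8\kappa^2)$\\
Bound on $\mu_x/\mu_y$, HCMM-1, PL & $1/(64\kappa^4)$ & $1/(8\kappa^2)$\\
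Bound on $\mu_x/\mu_y$, HCMM-2 & $1/(6\kappa)$ & $1/(5\kappa)$\\
\bottomrule
\end{tabular}
\end{table}

We show that they do. The algorithms and their rates are due to \cite{cai}.
Our contribution is the proof, which Table~\ref{tab} compares with the
original.

1) We obtain everything needed about the minimax structure from two uses of
the PL inequality (Lemma~\ref{lem:gap}). The resulting estimates are known
up to constants \cite{lin,nouiehed}, but our derivation never involves the
distance to a maximizer or the motion of a maximizer.

2) We treat an iteration as a single step on the function $2P-J$. No
recursion for the inner suboptimality is needed, and there are no weights
left to tune. The main theorem follows by adding two inequalities, under
three step-size conditions that are implied by those of \cite{cai}.

3) The same two lemmas cover \textbf{HCMM-2}, so that a separate
first-moment analysis of the momentum error is unnecessary.

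\emph{Notation and preliminary assumptions:}
Random quantities are set in boldface, and $\|\cdot\|$ is the Euclidean or
spectral norm. We write $z=(x,y)$ and denote the two blocks of a vector
$v\in\R^{M_1+M_2}$ by $v_x$ and $v_y$. Derivatives of $J$ and $Q$ without a
subscript are taken with respect to $z$. The $\sigma$-algebra $\bF_i$ is
generated by the initialization and the samples $\bxi_1,\dots,\bxi_i$. It
determines the iterate $\bz_{i+1}$.

\begin{Assumption}[\textbf{Stochastic oracles}]\label{as:noise}
Conditioned on $\bF_{i-1}$, the quantities $\nabla Q(\bz_i;\bxi_i)$ and
$\nabla^2Q(\bz_i;\bxi_i)$ have means $\nabla J(\bz_i)$ and
$\nabla^2J(\bz_i)$, and
\begin{align*}
\E\big[\|\nabla Q(\bz_i;\bxi_i)-\nabla J(\bz_i)\|^2\mid\bF_{i-1}\big]
&\le\sigma^2,\\
\E\big[\|\nabla^2Q(\bz_i;\bxi_i)-\nabla^2J(\bz_i)\|^2\mid\bF_{i-1}\big]
&\le\sigma_h^2.
\end{align*}
\end{Assumption}
In \cite{cai} the conditioning is on $\bz_0,\dots,\bz_i$. This implies the
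form above, because each sample there is independent of the past.

\section{Algorithm Description}
\subsection{Bias-corrected momentum}
All results of \cite{cai} use a common smoothing factor
$\beta_x=\beta_y=\beta$, so the two momentum updates can be written as one.
With $\bd_i=\bz_{i+1}-\bz_i$,
\begin{align}
\bmo_{i+1}={}&(1-\beta)\big[\bmo_i^c
+\nabla^2Q(\bz_{i+1};\bxi_{i+1})\,\bd_i\big]\notag\\
&+\beta\,\nabla Q(\bz_{i+1};\bxi_{i+1}),\qquad i\ge0.\label{momentum}
\end{align}
The recursion starts from a given point $z_0$ and an estimate $\bmo_0$ of
$\nabla J(z_0)$.

\subsection{Hessian corrected momentum methods}
The two methods differ in how they form $\bmo_i^c$ and $\bd_i$.
\textbf{HCMM-1} has parameters $N\ge N_1>0$ and sets, for $u\in\{x,y\}$,
\begin{subequations}
\begin{align}
\bmo^c_{u,i}&=
\begin{cases}
N_1\bmo_{u,i}/\|\bmo_{u,i}\|, & \|\bmo_{u,i}\|\ge N,\\
\bmo_{u,i}, & \text{otherwise},
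\end{cases}\label{clip}\\
\bd_i&=(-\mu_x\bmo^c_{x,i},\ \mu_y\bmo^c_{y,i}),\label{step1}
\end{align}
\end{subequations}
where $\mu_x,\mu_y>0$ are the step sizes. \textbf{HCMM-2} sets
$\bmo_i^c=\bmo_i$ and, with the convention $0/0=0$,
\begin{equation}\label{step2}
\bd_i=\Big(-\mu_x\frac{\bmo_{x,i}}{\|\bmo_{x,i}\|},\
\mu_y\frac{\bmo_{y,i}}{\|\bmo_{y,i}\|}\Big).
\end{equation}
For either method, we denote the momentum error and its initial mean square
by
\begin{equation}
\be_i=\bmo_i^c-\nabla J(\bz_i),\qquad \sigma_0^2=\E\|\be_0\|^2<\infty.
\end{equation}

\section{Convergence Analysis}
\subsection{Assumptions}
\begin{Assumption}[\textbf{Nonconvex-PL}]\label{as:pl}
For every $x$, the maximum defining $P(x)$ is attained. Moreover, for some
$\nu>0$ and all $z=(x,y)$,
\begin{equation}\label{pl}
\Delta(z)\triangleq P(x)-J(z)\le\frac{1}{2\nu}\|\nabla_yJ(z)\|^2.
\end{equation}
\end{Assumption}
This includes every risk that is $\nu$-strongly concave in $y$. To see
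this, maximize both sides of
$J(x,y+h)\le J(z)+\langle\nabla_yJ(z),h\rangle-\frac{\nu}{2}\|h\|^2$
over $h$.

\begin{Assumption}[\textbf{Lower-boundedness}]\label{as:low}
$P^\star=\inf_xP(x)$ is finite.
\end{Assumption}

\begin{Assumption}[\textbf{Lipschitz condition}]\label{as:lip}
$\nabla J$ is $L_f$-Lipschitz and $\nabla^2J$ is $L_h$-Lipschitz.
\end{Assumption}
As usual, we take $\kappa=L_f/\nu\ge1$. This is automatic unless $J$ is
independent of $y$, in which case $\nu$ may be decreased. The last
assumption concerns only \textbf{HCMM-1}.

\begin{Assumption}[\textbf{Bounded gradient at the iterates}]\label{as:G}
Almost surely, $\|\nabla J(\bz_i)\|\le G$ for all $i$.
\end{Assumption}
The work \cite{cai} states this bound for all $z$ and comments that it may
hold along the trajectory. We use the weaker trajectory form, because a
function that is strongly concave on all of $\R^{M_2}$ has an unbounded
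gradient.

\subsection{Convergence Metrics}
A random point $\bx$ is $\varepsilon$-stationary if
$\E\|\nabla P(\bx)\|\le\varepsilon$. The differentiability of $P$ is part
of Lemma~\ref{lem:gap}. For an output drawn uniformly from
$\bx_0,\dots,\bx_{T-1}$, the quantity to be bounded is
\begin{equation}
S_T\triangleq\frac1T\sum_{i=0}^{T-1}\E\|\nabla P(\bx_i)\|.
\end{equation}
We measure progress by the sum of the outer and inner gaps,
\begin{equation}\label{V}
V(z)\triangleq\big(P(x)-P^\star\big)+\Delta(z)\ge0.
\end{equation}

\subsection{Main Results}
The first result concerns the clipped method and is proved in
Appendix~\ref{app:1}.

\begin{Theorem}[\textbf{HCMM-1 convergence}]\label{thm:1}
Let Assumptions \ref{as:noise}--\ref{as:G} hold, with $N\ge N_1\ge G$ and
$0<\beta\le1$. Suppose that
\begin{equation}\label{cond}
\mu_y\le\frac{1}{2L_f},\quad
\mu_x\le\frac{\mu_y}{8\kappa^2},\quad
\mu_y^2(L_hR+4\sigma_h^2)\le\beta,
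\end{equation}
where $R$ is either $N$ or $2N_1$, and put
\begin{equation}
B=2V(z_0)+\frac{\mu_y}{\beta}\sigma_0^2+2\mu_y\beta\sigma^2T.
\end{equation}
{\normalfont(i)} If $R=N$, then
\begin{equation}\label{bound1}
S_T^2\le\frac1T\sum_{i=0}^{T-1}\E\|\nabla P(\bx_i)\|^2\le\frac{B}{\mu_xT}.
\end{equation}
{\normalfont(ii)} If $R=2N_1$, then, however large $N$ is,
\begin{equation}\label{bound2}
S_T\le\sqrt{\frac{B}{\mu_xT}}+\frac{2\kappa\beta B}{\mu_yN_1}.
\end{equation}
In particular, choose
\begin{equation}\label{tuning}
\beta=\Theta(T^{-2/3}),\quad \mu_x=c_1\sqrt\beta,\quad \mu_y=c_2\sqrt\beta,
\end{equation}
with positive constants satisfying $c_2^2(L_hR+4\sigma_h^2)\le1$ and
$c_1\le c_2/(8\kappa^2)$, and initialize so that
$\sigma_0^2=\cO(T^{-1/3})$. Then, in both cases, $S_T=\cO(T^{-1/3})$ for
large $T$.
\end{Theorem}

To meet the condition on $\sigma_0$, it suffices to let $\bmo_0$ be the
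average of $\lceil T^{1/3}\rceil$ independent stochastic gradients. Every
later iteration uses one sample. An $\varepsilon$-stationary point
therefore costs $\cO(\varepsilon^{-3})$ iterations and oracle calls.

Theorem~\ref{thm:1} assumes only the PL condition, so it contains
\cite[Corollary~1]{cai}. It also contains the main theorem of \cite{cai},
over the whole stability range stated there (see Appendix~\ref{app:cor}).

\begin{Corollary}[{\cite[Theorem 1]{cai}}]\label{cor}
Let $J$ be $\nu$-strongly concave in $y$, let Assumptions \ref{as:noise}
and \ref{as:low}--\ref{as:G} hold, and let $N\ge N_1\ge G$. Suppose that
$\beta\le\frac12$ and
\begin{align*}
\mu_y&\le\min\Big\{\frac{\sigma_h\sqrt{2\beta}}{L_hN_1},
\sqrt{\frac{C\beta}{2}},\sqrt{\frac{C\beta}{30\kappa^2}},
\frac2\nu,\pi_1\Big\},\\
\mu_x&\le\min\Big\{\mu_y,\frac{\mu_y}{480\kappa^4},
\frac{1}{2(1+\kappa)L_f}\Big\},
\end{align*}
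where $\pi_1=1/(2L_f+\nu)$ and
\[
C=\min\Big\{\frac{5\pi_1L_f^2}{8\nu\sigma_h^2},
\frac{4\sigma_h^2}{N_1^2L_h^2},\frac{1}{128\sigma_h^2}\Big\}.
\]
With the scaling \eqref{tuning} and $\sigma_0^2=\cO(T^{-1/3})$,
{\normalfont\textbf{HCMM-1}} satisfies $S_T=\cO(T^{-1/3})$.
\end{Corollary}

\begin{Remark}
Two of these hypotheses appear in the proof in \cite{cai} rather than in
its theorem statement. The choice $N\ge N_1\ge G$ is made in its Lemma~3.
The minibatch initialization is made at the end of its Appendices C and D,
where a potential containing $\Theta(T^{1/3})\sigma_0^2$ is required to be
$\cO(1)$. That proof also bounds the clipped blocks by $N_1$, whereas
\eqref{clip} guarantees only the bound $N$. Part (i) already gives the rate
for every $N$. We include part (ii) so that the constants of \cite{cai},
which do not involve $N$, are covered even when $N$ is much larger than
$N_1$.
\end{Remark}

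The second result concerns the normalized method and is proved in
Appendix~\ref{app:2}. It contains \cite[Theorem~2]{cai}, which requires
$\mu_x\le\mu_y/(6\kappa)$.

\begin{Theorem}[\textbf{HCMM-2 convergence}]\label{thm:2}
Let Assumptions \ref{as:noise}--\ref{as:lip} hold, with $0<\beta\le1$ and
$\mu_x\le\mu_y/(5\kappa)$. Then
\begin{equation}\label{bound3}
S_T\le\frac{V(z_0)}{\mu_xT}
+\frac{\mu_y}{\mu_x}\Big(\frac{6\sigma_0}{\beta T}+3D+L_f\mu_y\Big),
\end{equation}
where
$D=L_h\mu_y^2/\beta+2\sigma_h\mu_y/\sqrt\beta+\sigma\sqrt{2\beta}$.
In particular, $S_T=\cO(T^{-1/3})$ if $\beta$, $\mu_x$, and $\mu_y$ are
$\Theta(T^{-2/3})$ and $\sigma_0=\cO(1)$. One initial sample is enough for
this.
\end{Theorem}

\subsection{Proof Outline}
The $x$-update follows $\nabla_xJ$, although it ought to follow $\nabla P$.
The mismatch is one block of the gradient of the gap:
\begin{equation}\label{gradgap}
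\nabla\Delta=(\nabla P-\nabla_xJ,\ -\nabla_yJ).
\end{equation}
Since $\Delta$ is nonnegative and has a quadratic upper bound,
$\|\nabla\Delta\|^2$ is at most a multiple of $\Delta$. By \eqref{pl}, it
is then at most a multiple of $\|\nabla_yJ\|^2$. Thus the second block of
\eqref{gradgap} controls the first, and the decrease of $V$ due to the
$y$-update pays for the mismatch in the $x$-update. What remains is the
momentum error, which contracts by the factor $1-\beta$ up to small terms.

\section{Conclusion}
The $\cO(\varepsilon^{-3})$ guarantees for Hessian corrected momentum
follow from a gradient bound for the inner gap and one recursion for the
momentum error. Strong concavity enters only through the PL inequality. The
descent estimates \eqref{descent1} and \eqref{descent2} do not depend on
how the momentum is formed, so they can be reused with other gradient
estimators.

\appendices

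\section{Basic Lemmas}
\begin{Lemma}\label{lem:gap}
Under Assumptions \ref{as:pl}--\ref{as:lip}, $P$ is differentiable. Given
$z=(x,y)$, write $p=\nabla P(x)$, $g=\nabla J(z)$, and $q=p-g_x$. Then
\begin{equation}\label{mismatch}
\|q\|^2\le2\kappa^2\|g_y\|^2
\end{equation}
and, for every $d$,
\begin{align}
V(z+d)-V(z)\le{}&\langle p+q,d_x\rangle-\langle g_y,d_y\rangle\notag\\
&+\frac{L_f}{2}\big(5\kappa\|d_x\|^2+\|d_y\|^2\big).\label{Vupper}
\end{align}
\end{Lemma}
\noindent\textbf{Proof:}
Fix a maximizer $y^o$ of $J(x,\cdot)$. Since $\nabla_yJ(x,y^o)=0$, we have
$\|\nabla_yJ(x+d_x,y^o)\|\le L_f\|d_x\|$, and \eqref{pl} gives
\begin{equation}
0\le P(x+d_x)-J(x+d_x,y^o)\le\frac{\kappa L_f}{2}\|d_x\|^2.
\end{equation}
So $P$ agrees to first order at $x$ with the $L_f$-smooth function
$J(\cdot,y^o)$. Hence $P$ is differentiable at $x$, and
\begin{equation}\label{Pupper}
P(x+d_x)\le P(x)+\langle p,d_x\rangle+\frac{(\kappa+1)L_f}{2}\|d_x\|^2.
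\end{equation}
Adding $-J(z+d)\le-J(z)-\langle g,d\rangle+\frac{L_f}{2}\|d\|^2$, we obtain
\begin{align}
\Delta(z+d)\le{}&\Delta(z)+\langle q,d_x\rangle-\langle g_y,d_y\rangle
\notag\\
&+\frac{L_f}{2}\big((\kappa+2)\|d_x\|^2+\|d_y\|^2\big).\label{Dupper}
\end{align}
The sum of \eqref{Pupper} and \eqref{Dupper} implies \eqref{Vupper},
because $2\kappa+3\le5\kappa$. Next, bound the last term of \eqref{Dupper}
by $\frac{(\kappa+2)L_f}{2}\|d\|^2$ and take $d=(-q,g_y)/((\kappa+2)L_f)$.
Since $\Delta(z+d)\ge0$, we get
\begin{equation}
\|q\|^2+\|g_y\|^2\le2(\kappa+2)L_f\Delta(z)
\overset{(a)}{\le}\kappa(\kappa+2)\|g_y\|^2,
\end{equation}
where $(a)$ is \eqref{pl}. This proves \eqref{mismatch}, because
$\kappa^2+2\kappa-1\le2\kappa^2$.\qed

\medskip
The second lemma is the error recursion of \cite{tran} for the joint
variable $z$. A blockwise version is \cite[Lemma~6]{cai}.

\begin{Lemma}\label{lem:error}
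Let Assumptions \ref{as:noise} and \ref{as:lip} hold, with $0<\beta\le1$.
For {\normalfont\textbf{HCMM-1}}, let Assumption~\ref{as:G} hold as well,
with $N\ge N_1\ge G$. Then either method satisfies
\begin{align}
\E\big[\|\be_{i+1}\|^2\mid\bF_i\big]\le{}&(1-\beta)\|\be_i\|^2
+\frac{L_h^2}{4\beta}\|\bd_i\|^4\notag\\
&+2\sigma_h^2\|\bd_i\|^2+2\beta^2\sigma^2.\label{error}
\end{align}
\end{Lemma}
\noindent\textbf{Proof:}
Rule \eqref{clip} either leaves a block unchanged or projects it onto the
ball of radius $N_1$ about the origin. That ball contains the corresponding
block of the true gradient. Therefore, for either method,
$\|\be_{i+1}\|\le\|\bmo_{i+1}-\nabla J(\bz_{i+1})\|$. By \eqref{momentum},
\[
\bmo_{i+1}-\nabla J(\bz_{i+1})=(1-\beta)(\be_i+\br)+\bs,
\]
where
\begin{align*}
\br={}&\nabla J(\bz_i)-\nabla J(\bz_{i+1})+\nabla^2J(\bz_{i+1})\bd_i,\\
\bs={}&(1-\beta)\big[\nabla^2Q(\bz_{i+1};\bxi_{i+1})
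-\nabla^2J(\bz_{i+1})\big]\bd_i\\
&+\beta\big[\nabla Q(\bz_{i+1};\bxi_{i+1})-\nabla J(\bz_{i+1})\big].
\end{align*}
Given $\bF_i$, the vectors $\be_i$, $\bd_i$, and $\br$ are fixed, while
$\bs$ has mean zero and mean square at most
$2\sigma_h^2\|\bd_i\|^2+2\beta^2\sigma^2$. The cross term with $\bs$
therefore vanishes. For the fixed part, convexity of $\|\cdot\|^2$ gives
\[
\Big\|(1-\beta)\be_i+\beta\,\frac{(1-\beta)\br}{\beta}\Big\|^2
\le(1-\beta)\|\be_i\|^2+\frac{\|\br\|^2}{\beta}.
\]
Finally, $\|\br\|\le\frac{L_h}{2}\|\bd_i\|^2$ by Taylor's formula.\qed

\medskip
In the remaining appendices, $\bp_i$, $\bg_i$, and $\bq_i$ denote the
vectors of Lemma~\ref{lem:gap} at $\bz_i$. We omit the index $i$ when
working within one iteration.

\section{Proof of Theorem \ref{thm:1} for HCMM-1}\label{app:1}
Since $\bp-\bmo^c_x=\bq-\be_x$ and $\bmo^c_y-\bg_y=\be_y$, expanding
squares gives
\begin{align*}
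&-2\langle\bp+\bq,\bmo^c_x\rangle\\
&\qquad=\|\bq-\be_x\|^2-\|\bp\|^2-\|\bmo^c_x\|^2
-2\langle\bq,\bmo^c_x\rangle\\
&\qquad\le4\|\bq\|^2+2\|\be_x\|^2-\|\bp\|^2-\tfrac12\|\bmo^c_x\|^2,\\
&-2\langle\bg_y,\bmo^c_y\rangle=\|\be_y\|^2-\|\bg_y\|^2-\|\bmo^c_y\|^2,
\end{align*}
where we used
$-2\langle\bq,\bmo^c_x\rangle\le2\|\bq\|^2+\frac12\|\bmo^c_x\|^2$.
Inserting the step \eqref{step1} into \eqref{Vupper}, we get
\begin{align}
&2V(\bz_{i+1})-2V(\bz_i)\notag\\
&\overset{(a)}{\le}-\mu_x\|\bp\|^2+\mu_y\|\be\|^2
-\Big(\frac{1}{2\mu_x}-5\kappa L_f\Big)\|\bd_x\|^2\notag\\
&\qquad-\Big(\frac{1}{\mu_y}-L_f\Big)\|\bd_y\|^2\notag\\
&\overset{(b)}{\le}-\mu_x\|\bp\|^2+\mu_y\|\be\|^2
-\frac{\|\bd\|^2}{2\mu_y}.\label{descent1}
\end{align}
Step $(a)$ uses $2\mu_x\le\mu_y$ and
$4\mu_x\|\bq\|^2\le\mu_y\|\bg_y\|^2$, which follow from \eqref{cond} and
\eqref{mismatch}. Step $(b)$ holds because, by \eqref{cond}, the two
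parentheses are at least $(8\kappa^2-5\kappa)/(2\mu_y)$ and $1/(2\mu_y)$,
respectively.

Suppose now that both blocks of $\bmo_i^c$ have norm at most $R$, so that
$\|\bd\|^2\le2\mu_y^2R^2$. With $\theta=\mu_y^2/\beta$,
Lemma~\ref{lem:error} gives
\begin{align}
&\frac{\mu_y}{\beta}\Big(\E\big[\|\be_{i+1}\|^2\mid\bF_i\big]
-\|\be\|^2\Big)\le-\mu_y\|\be\|^2\notag\\
&\qquad+\big[(L_hR\theta)^2+4\sigma_h^2\theta\big]
\frac{\|\bd\|^2}{2\mu_y}+2\mu_y\beta\sigma^2.\label{scaled}
\end{align}
The coefficient in square brackets is at most one, because
$L_hR\theta+4\sigma_h^2\theta\le1$ by \eqref{cond}. Adding
\eqref{descent1} and \eqref{scaled}, we find that
$\bOm_i=2V(\bz_i)+\frac{\mu_y}{\beta}\|\be_i\|^2\ge0$ satisfies
\begin{equation}\label{key}
\E[\bOm_{i+1}\mid\bF_i]\le\bOm_i-\mu_x\|\bp_i\|^2+2\mu_y\beta\sigma^2.
\end{equation}

\emph{Part (i).} Clipping keeps both blocks within norm $R=N$, so
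\eqref{key} holds for every $i$. Taking expectations and summing gives
$\mu_x\sum_{i<T}\E\|\bp_i\|^2\le B$. With Jensen's inequality, this is
\eqref{bound1}.

\emph{Part (ii).} Let $\btau$ be the first $i<T$ with $\|\be_i\|>N_1$, and
let $\btau=T$ if there is none. The event $\{i<\btau\}$ belongs to $\bF_i$.
On this event $\|\bmo_i^c\|\le G+N_1\le R$, so \eqref{key} holds there.
Multiplying \eqref{key} by the indicator of the event, taking expectations,
and summing gives
\[
\E\,\bOm_{\btau}+\mu_x\E\sum_{i<\btau}\|\bp_i\|^2\le B.
\]
By Jensen's inequality, the indices $i<\btau$ contribute at most
$\sqrt{B/(\mu_xT)}$ to $S_T$. Other indices occur only if $\btau<T$. In
that case $\bOm_{\btau}\ge\mu_yN_1^2/\beta$, so by Markov's inequality it
has probability at most $\beta B/(\mu_yN_1^2)$. Moreover, \eqref{mismatch}
gives $\|\bp\|\le\|\bg_x\|+\sqrt2\kappa\|\bg_y\|\le2\kappa\|\bg\|
\le2\kappa N_1$ at every iterate. This proves \eqref{bound2}.

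\emph{Rate.} Under \eqref{tuning} with the stated constants, \eqref{cond}
holds for large $T$. We also have $\mu_y/\beta=\Theta(T^{1/3})$,
$\mu_y\beta T=\Theta(1)$, and $\mu_xT=\Theta(T^{2/3})$. Hence $B=\cO(1)$,
and both \eqref{bound1} and \eqref{bound2} give $S_T=\cO(T^{-1/3})$.\qed

\section{Proof of Corollary \ref{cor} for HCMM-1}\label{app:cor}
Strong concavity implies Assumption~\ref{as:pl}, so it suffices to check
\eqref{cond} with $R=2N_1$. The first two conditions follow from
$\mu_y\le\pi_1$ and $\mu_x\le\mu_y/(480\kappa^4)$. For the third, let
$\theta=\mu_y^2/\beta$. Since $\theta\le C$, we have
$\sigma_h^2\theta\le1/128$. Since $L_hN_1\mu_y\le\sigma_h\sqrt{2\beta}$, we
have $L_hN_1\theta\le\sigma_h\sqrt{2\theta}\le1/8$. Therefore
$\theta(2L_hN_1+4\sigma_h^2)\le1/4+1/32<1$.\qed

\section{Proof of Theorem \ref{thm:2} for HCMM-2}\label{app:2}
We use the standard estimate for normalized steps (cf.\ \cite{mehta}): for
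any vectors $v$ and $m$,
\[
\Big\langle v,\frac{m}{\|m\|}\Big\rangle\ge\|m\|-\|v-m\|
\ge\|v\|-2\|v-m\|.
\]
We apply it to the pairs $(\bp,\bmo_x)$ and $(\bg_y,\bmo_y)$, and we bound
$\langle\bq,\bd_x\rangle$ by $\mu_x\|\bq\|$. Inserting the step
\eqref{step2} into \eqref{Vupper} and using $5\kappa\mu_x^2\le\mu_y^2$, we
get
\begin{align}
&V(\bz_{i+1})-V(\bz_i)\notag\\
&\le\mu_x\big(3\|\bq\|+2\|\be_x\|-\|\bp\|\big)\notag\\
&\qquad+\mu_y\big(2\|\be_y\|-\|\bg_y\|\big)+L_f\mu_y^2\notag\\
&\overset{(a)}{\le}-\mu_x\|\bp\|+3\mu_y\|\be\|+L_f\mu_y^2,
\label{descent2}
\end{align}
where $(a)$ uses $\mu_x\le\mu_y/(5\kappa)$ and the bound
$3\|\bq\|\le5\kappa\|\bg_y\|$ from \eqref{mismatch}. Since
$\|\bd_i\|^2\le2\mu_y^2$ for every $i$, iterating \eqref{error} gives
\[
\E\|\be_i\|^2\le(1-\beta)^i\sigma_0^2+\frac{L_h^2\mu_y^4}{\beta^2}
+\frac{4\sigma_h^2\mu_y^2}{\beta}+2\beta\sigma^2.
\]
Taking square roots yields $\E\|\be_i\|\le(1-\beta/2)^i\sigma_0+D$, and
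hence $\sum_{i<T}\E\|\be_i\|\le2\sigma_0/\beta+TD$. We now sum the
expectation of \eqref{descent2} over $i<T$, use $V\ge0$, and divide by
$\mu_xT$ to obtain \eqref{bound3}. Under the stated scaling, every term of
\eqref{bound3} is $\cO(T^{-1/3})$.\qed

\end{document}
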